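# A Browder–Minty Theorem for One-Sidedly Strongly Monotone Fuzzy Mappings and a Characterization of Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational-like inequalities for fuzzy mappings are studied under one-sided strong monotonicity, in which each value at one point need only be matched by some value at another. We prove that a hemicontinuous, one-sidedly strongly monotone mapping with nonempty closed bounded convex values maps a reflexive Banach space onto its dual. No weak continuity, norm compactness or Lipschitz continuity of the mapping is needed. For locally bounded mappings with convex weak\* compact values, existence extends to closed convex sets whose bounded parts are relatively weakly compact. It allows an additive Lipschitz kernel and a finite continuous skew-symmetric term, both subject to the usual convexity conditions. On every other nonempty closed convex set there is a Hausdorff–Lipschitz counterexample, so the surjectivity theorem characterizes reflexivity. On weakly compact sets, with uniform bounds on the data, an auxiliary principle algorithm converges strongly.

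## 1. Introduction

The existence theory of variational inequalities rests on the theorems of Minty [1], Browder [2], and Hartman and Stampacchia [3] for monotone operators in reflexive spaces. Chang and Zhu [4] brought the fuzzy sets of Zadeh [5] into this theory. Mixed variational-like inequalities for fuzzy mappings were then treated by the auxiliary principle, by Chang et al. [6] in Hilbert spaces and by Kumam and Petrot [7] in reflexive spaces.

A fuzzy mapping is meant to offer many possible values at each point, but the usual hypotheses prevent this. The cocoercivity and Lipschitz inequalities in [7, Definition 2.2] are imposed on *all* pairs of values. Taking $u=v$ in them shows that the operator in the inequality is single-valued. Monotonicity has a similar effect, since a monotone mapping is single-valued at interior points of lower semicontinuity [8].

The natural remedy is to change one quantifier. For a set-valued mapping $S$ and $\beta>0$, we require that
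$$
\forall u,v\quad \forall w\in S(u)\quad \exists w'\in S(v):\qquad \langle w'-w,v-u\rangle\ge\beta\|v-u\|^2. \tag{1.1}
$$
Up to sign, this is Donchev's relaxed one-sided Lipschitz condition from the theory of differential inclusions (see [9]). In finite dimensions, Beyn and Rieger [10] proved solvability and localized the solutions, and Eberhard et al. [11] described the solution set. Rieger and Weth [12] obtained solvability in Hilbert spaces under supplementary hypotheses of weak continuity or compactness type. In a Hilbert space, Nadler's theorem [13] applies if the *same* $w'$ also satisfies a Lipschitz estimate.

Minty's argument does not work under (1.1). The set of $u$ with $\sup_{w\in S(v)}\langle w,v-u\rangle\ge0$ is the complement of a convex cone rather than a half-space, and it need not be weakly closed.

In this paper we show that the strongly monotone Browder–Minty theorem nevertheless holds under (1.1) for hemicontinuous mappings with closed bounded convex values (Corollary 3.5). The version for fuzzy variational-like inequalities, under Assumption 2.6, is Theorem 3.4. We also show that Lipschitz mappings satisfying (1.1) exist on every Banach space, and that reflexivity is exactly what makes them all surjective (Proposition 3.7 and Theorem 3.10). Section 4 gives an algorithm for weakly compact sets and uniformly bounded data.

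The main observation is that a Pasch–Hausdorff envelope, taken in the first variable of a suitable bifunction, preserves both one-sided monotonicity and the exact solution set. This makes descent on a regularized gap function possible for discontinuous mappings. Such descent is due to Fukushima [14]. A differential form of condition (B3) below was used for smooth finite-dimensional problems by Bigi et al. [15].

## 2. Preliminaries

Throughout, $E$ is a real Banach space and $K\subset E$ is nonempty, closed and convex. We write $B(u,r)$ for a closed ball, $H$ for the Hausdorff metric, and
$$[u,z]_\theta=u+\theta(z-u).$$
The set $K$ is *boundedly weakly compact* if its intersection with each closed ball is weakly compact. This is automatic when $E$ is reflexive.

A fuzzy mapping $T$ assigns to each $u\in K$ a function $T_u:E^*\to[0,1]$, with cut sets $(T_u)_\lambda=\{x:T_u(x)\ge\lambda\}$. Given fuzzy mappings $T,A$, functions $b,c:K\to[0,1]$ and $N:E^*\times E^*\to E^*$, put
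$$
S(u)=\{N(x,y):x\in(T_u)_{b(u)},\ y\in(A_u)_{c(u)}\},\qquad \sigma(u,e)=\sup_{w\in S(u)}\langle w,e\rangle .
$$
Every set-valued mapping $S$ arises in this way from characteristic functions.

For $\eta:K\times K\to E$, $\varphi:E\times E\to\mathbb R$ and $p\in E^*$, we seek $u\in K$, $x\in(T_u)_{b(u)}$ and $y\in(A_u)_{c(u)}$ such that
$$
\langle N(x,y),\eta(v,u)\rangle+\varphi(u,v)-\varphi(u,u)\ge\langle p,v-u\rangle\qquad\forall v\in K. \tag{2.1}
$$
The set of such $u$ is denoted by $\operatorname{Sol}(p)$. We note three special cases.

1. For $p=0$, (2.1) is the problem of [7] with finite $\varphi$.
2. For $\eta(v,u)=v-u$ and $\varphi=0$, it is the set-valued variational inequality.
3. If in addition $K=E$, it is the inclusion $p\in S(u)$.

**Definition 2.1.** The mapping $S$ is

(i) *one-sidedly $\eta$-monotone with constant $\beta\ge0$* if for all $u,v\in K$ and $w\in S(u)$ there is $w'\in S(v)$ with $\langle w'-w,\eta(v,u)\rangle\ge\beta\|v-u\|^2$;

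(ii) *hemicontinuous* if $\limsup_{\theta\downarrow0}\sigma([u,z]_\theta,e)\le\sigma(u,e)$ for all $u,z\in K$ and $e\in E$;

(iii) *$H$-Lipschitz* if $H(S(u),S(v))\le L\|u-v\|$ for some $L$ and all $u,v\in K$.

In (i) we add "strongly" when $\beta>0$, and omit $\eta$ when $\eta(v,u)=v-u$.

**Remark 2.2.** Nonempty convex weak\* compact sets correspond, through their support functions, to continuous sublinear functions on $E$. Under this correspondence $H$ is the uniform distance on the unit ball. For such values, (i) says that
$$\sigma(v,\eta(v,u))\ge\sigma(u,\eta(v,u))+\beta\|v-u\|^2,$$
and (iii) implies hemicontinuity and local boundedness.

**Definition 2.3.** A bifunction $\Phi:K\times K\to\mathbb R$ is *$\beta$-admissible* if the following hold.

(B1) $\Phi(u,u)=0$, and $\Phi(u,\cdot)$ is convex and Lipschitz on $K$, with a Lipschitz constant that is locally bounded in $u$.

(B2) $\Phi(\cdot,z)$ is norm upper semicontinuous.

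(B3) For $u,z\in K$ and $0\le\theta\le1$,
$$\Phi([u,z]_\theta,z)\ge(1-\theta)\Phi(u,z)+\beta\theta(1-\theta)\|z-u\|^2.$$

It is *uniformly* $\beta$-admissible if one Lipschitz constant $M>0$ serves for all $u$. We put
$$\operatorname{Sol}_\Phi(p)=\{u\in K:\Phi(u,z)\ge\langle p,z-u\rangle\ \ \forall z\in K\}.$$
By (B2), $\operatorname{Sol}_\Phi$ has a norm closed graph.

We use the following known results.

**Lemma 2.4.**

(a) (Troyanski [16].) *The closed linear span of a weakly compact set has an equivalent locally uniformly rotund norm $|\cdot|$. That is, $2|e|^2+2|e_n|^2-|e+e_n|^2\to0$ implies $e_n\to e$.*

(b) (Ekeland [17].) *Let $f\ge0$ be continuous on a complete metric space, let $u$ be a point, and let $\lambda>0$. There is $\bar u$ with $\lambda d(u,\bar u)\le f(u)$ and $f(v)\ge f(\bar u)-\lambda d(v,\bar u)$ for all $v$.*

(c) (Fan [18].) *If $W\subset E^*$ is nonempty, convex and weak\* compact, and $f:W\times K\to\mathbb R$ is affine and weak\* continuous in $w$ and convex in $v$, then $\max_w\inf_v f=\inf_v\max_w f$.*

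(d) (James; see [19, Theorem 3.7].) *If a bounded closed convex set is not weakly compact, there are $\vartheta>0$, points $u_j$ in it, and functionals $f_i$ of norm at most $1$, with $f_i(u_j)=\vartheta$ for $i\le j$ and $f_i(u_j)=0$ for $i>j$.*

(e) (Debrunner and Flor [20].) *If $W\subset E^*$ is nonempty, convex and weak\* compact, every monotone subset of $E\times W$ is contained in a monotone subset of $E\times W$ with domain $E$.*

The next lemma is a form of the Bishop–Phelps ordering argument.

**Lemma 2.5.** *For $q\in E^*$ and $\alpha>0$, let*
$$Q_\alpha=\{(e,\tau)\in E\times[0,\infty):\alpha\|e\|^2\le\tau\langle q,e\rangle\}.$$
*Let $\Sigma\subset E\times[0,1]$ be closed and contain $(u_0,0)$. Suppose that for each $(u,t)\in\Sigma$ with $t<1$ there is $(e,\tau)\in Q_\alpha$ with $\tau>0$ and $(u+e,t+\tau)\in\Sigma$. Then some $(u,1)\in\Sigma$ satisfies $\alpha\|u-u_0\|^2\le\langle q,u-u_0\rangle$.*

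*Proof.* On the closed cone $Q_\alpha$ we have $\langle q,e\rangle\ge0$ and $\|e\|\le\tau\|q\|/\alpha$. By the triangle and Cauchy–Schwarz inequalities, $Q_\alpha$ is closed under addition, so it partially orders $\Sigma$. Each chain converges as $t$ increases to its supremum, and its limit is an upper bound in $\Sigma$. By Zorn's lemma there is a maximal element above $(u_0,0)$. By hypothesis it has $t=1$. □

**Assumption 2.6.**

(a) $S$ is locally bounded and hemicontinuous, with nonempty convex weak\* compact values.

(b) For some $\delta$ and all $u,v,z\in K$, we have $\eta(u,v)=\eta(u,z)+\eta(z,v)$ and $\|\eta(u,v)\|\le\delta\|u-v\|$. For $u\in K$ and $w\in S(u)$, the function $v\mapsto\langle w,\eta(v,u)\rangle$ is convex.

(c) $\varphi:E\times E\to\mathbb R$ is norm continuous, convex in its second variable, and skew-symmetric:
$$\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge0.$$

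By (b), $\eta(u,u)=0$ and $\eta(u,v)=-\eta(v,u)$. The weak semicontinuity required in [7, Assumption 2.9(c)] is not assumed.

## 3. The Existence Theorems

We first show that a bifunction can be made Lipschitz without changing its solutions.

**Lemma 3.1.** *Let $\Phi$ be uniformly $\beta$-admissible with constant $M$. For $\Lambda>3M$, put*
$$
\Gamma(u,z)=\sup_{v\in K}\{\Phi(v,z)-\Lambda\|v-u\|\},\qquad \kappa=\frac{2M}{\Lambda-M},\qquad\gamma=\beta(1-\kappa)^2. \tag{3.1}
$$
*Then $\Gamma$ is uniformly $\gamma$-admissible and $\Lambda$-Lipschitz in $u$. Moreover, $\operatorname{Sol}_\Gamma(p)=\operatorname{Sol}_\Phi(p)$ for every $p$.*

*Proof.* The expression in braces is at most $M\|z-u\|-(\Lambda-M)\|v-u\|$. At $v=u$ it is at least $-M\|z-u\|$. Hence $\Gamma$ is finite, $\Gamma\ge\Phi$, $\Gamma(u,u)=0$, and the supremum can be restricted to
$$
\|v-u\|\le\kappa\|z-u\|. \tag{3.2}
$$
Convexity in $z$ and both Lipschitz bounds pass to the supremum.

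If $v$ satisfies (3.2), then $\|z-v\|\ge(1-\kappa)\|z-u\|$. Also, $[v,z]_\theta-[u,z]_\theta=(1-\theta)(v-u)$. Using $[v,z]_\theta$ as a competitor gives
$$
\Gamma([u,z]_\theta,z)\ge(1-\theta)\{\Phi(v,z)-\Lambda\|v-u\|\}+\gamma\theta(1-\theta)\|z-u\|^2 .
$$
Taking the supremum over these $v$ proves (B3).

Clearly $\operatorname{Sol}_\Phi(p)\subset\operatorname{Sol}_\Gamma(p)$. Conversely, let $u\in\operatorname{Sol}_\Gamma(p)$ and $z\in K$. By (B1),
$$\Phi(v,[u,z]_\theta)\le\Phi(v,[v,z]_\theta)+M\|v-u\|\le\theta\Phi(v,z)+M\|v-u\|.$$
Together with (3.2), this yields
$$
\langle p,z-u\rangle\le\theta^{-1}\Gamma(u,[u,z]_\theta)\le\sup\{\Phi(v,z):v\in K,\ \|v-u\|\le\theta\|z-u\|\}.
$$
Letting $\theta\downarrow0$ and using (B2), we obtain $u\in\operatorname{Sol}_\Phi(p)$. □

Suppose also that $K$ is weakly compact and $\beta>0$. On the closed span of $K$, choose a norm $|\cdot|$ as in Lemma 2.4(a), scaled so that $|\cdot|\le\|\cdot\|$. For $0<\mu\le\gamma$, define
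$$
\Psi_p(u,z)=\Gamma(u,z)-\langle p,z-u\rangle+\mu|z-u|^2,\qquad g(u,p)=-\inf_{z\in K}\Psi_p(u,z). \tag{3.3}
$$

**Lemma 3.2.** *In this setting, the following hold.*

(i) *The infimum is attained at a unique point $z(u,p)$. Both $g$ and $e(u,p):=z(u,p)-u$ are norm continuous on $K\times E^*$.*

(ii) *$g(u,p)\ge\mu|e(u,p)|^2$, and $g(u,p)=0$ if and only if $u\in\operatorname{Sol}_\Phi(p)$.*

(iii) *Let $u_n\to u$ in $K$, $\theta_n\in(0,1]$, $\theta_n\to0$ and $q\in E^*$. With $e_n=e(u_n,p)$ and $e=e(u,p)$,*
$$
\limsup_n\frac{g(u_n+\theta_ne_n,\,p+\theta_nq)-g(u_n,p)}{\theta_n}\le\langle q,e\rangle-g(u,p)-(\gamma-\mu)\|e\|^2.
$$

(iv) *For each $(u,p)$ there is $\bar u\in\operatorname{Sol}_\Phi(p)$ with $|u-\bar u|\le4\sqrt{g(u,p)/\mu}$.*

*Proof.* (i) The continuous convex function $\Psi_p(u,\cdot)$ has a minimizer $z$ on the weakly compact set $K$. For any minimizing sequence $z_n$, convexity at the midpoints gives
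$$
0\le\frac\mu4\big(2|z-u|^2+2|z_n-u|^2-|z+z_n-2u|^2\big)\le\frac12\big(\Psi_p(u,z_n)-\Psi_p(u,z)\big)\to0 .
$$
Thus $z_n\to z$, and in particular $z$ is unique. Since $K$ is bounded, $\Psi_p(u,z)$ is locally Lipschitz in $(u,p)$, uniformly in $z$. Hence $g$ is continuous. If $(u_n,p_n)\to(u,p)$, then $z(u_n,p_n)$ is a minimizing sequence for $\Psi_p(u,\cdot)$, so it converges to $z$.

(ii) Write $e=e(u,p)$ and $k=\Gamma(u,u+e)-\langle p,e\rangle$. Minimality and convexity give
$$k+\mu|e|^2\le tk+\mu t^2|e|^2\qquad(0<t<1).$$
Dividing by $1-t$ and letting $t\uparrow1$, we get $k\le-2\mu|e|^2$, so $g\ge\mu|e|^2$.

If $g(u,p)=0$, then $\Psi_p(u,[u,z]_t)\ge0$ for all $z\in K$ and $t\in(0,1]$. Using convexity, dividing by $t$ and letting $t\downarrow0$ gives $u\in\operatorname{Sol}_\Gamma(p)=\operatorname{Sol}_\Phi(p)$. The converse is immediate.

(iii) By (B3) for $\Gamma$,
$$
\Psi_p([u,z]_\theta,z)\ge(1-\theta)\Psi_p(u,z)+\theta(1-\theta)(\gamma-\mu)\|z-u\|^2. \tag{3.4}
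$$
Put $v_n=u_n+\theta_ne_n$ and $z_n=z(v_n,p+\theta_nq)$. By (i), both $z_n-u_n$ and $e_n$ tend to $e$. Hence $\|v_n-[u_n,z_n]_{\theta_n}\|=o(\theta_n)$. Lipschitz continuity in the first variable and (3.4) give
$$
\begin{aligned}
-g(v_n,p+\theta_nq)&=\Psi_p([u_n,z_n]_{\theta_n},z_n)-\theta_n\langle q,e\rangle+o(\theta_n)\\
&\ge-(1-\theta_n)g(u_n,p)+\theta_n(\gamma-\mu)\|e\|^2-\theta_n\langle q,e\rangle+o(\theta_n),
\end{aligned}
$$
which proves (iii).

(iv) Apply Lemma 2.4(b) to $f=\sqrt{g(\cdot,p)}$ on $(K,|\cdot|)$, with $\lambda=\sqrt\mu/4$. The resulting point $\bar u$ satisfies the distance bound. Suppose $f(\bar u)>0$. By (iii), the upper right derivative of $f$ at $\bar u$ along $e(\bar u,p)$ is at most $-f(\bar u)/2$. By Ekeland's inequality and (ii), it is at least $-f(\bar u)/4$. This contradiction shows that $f(\bar u)=0$. □

**Theorem 3.3.** *Let $K$ be boundedly weakly compact and let $\Phi$ be $\beta$-admissible with $\beta>0$. Then $\operatorname{Sol}_\Phi(p)\ne\emptyset$ for all $p\in E^*$. Moreover, given $p,p_0\in E^*$, $u_0\in\operatorname{Sol}_\Phi(p_0)$ and $0<\alpha<\beta$, there is $u\in\operatorname{Sol}_\Phi(p)$ with*
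$$
\alpha\|u-u_0\|^2\le\langle p-p_0,u-u_0\rangle. \tag{3.5}
$$

*Proof.* We first prove the second assertion. Put $q=p-p_0$ and $p_t=p_0+tq$.

*Step 1: $K$ is weakly compact and $\Phi$ is uniformly admissible.* Choose $\alpha'\in(\alpha,\beta)$, take $\Lambda$ so large that $\gamma>\alpha'$, and set $\mu=\gamma-\alpha'$. For $\varepsilon>0$, the closed set
$$\Sigma=\{(u,t)\in K\times[0,1]:g(u,p_t)\le\varepsilon t\}$$
contains $(u_0,0)$. Let $(u,t)\in\Sigma$ with $t<1$, and write $e=e(u,p_t)$.

If $\langle q,e\rangle>0$, put $\tau=\alpha'\|e\|^2/\langle q,e\rangle>0$, so that $(e,\tau)\in Q_{\alpha'}$. Lemma 3.2(iii), with $\tau q$ in place of $q$, gives
$$g(u+\theta e,p_{t+\theta\tau})\le g(u,p_t)+o(\theta).$$
Thus $(u+\theta e,t+\theta\tau)\in\Sigma$ for small $\theta>0$.

If $\langle q,e\rangle\le0$, then
$$g(u,p_{t+\theta})\le g(u,p_t)+\theta\langle q,e(u,p_{t+\theta})\rangle\le g(u,p_t)+o(\theta).$$
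Thus $(u,t+\theta)\in\Sigma$ for small $\theta>0$, and $(0,\theta)\in Q_{\alpha'}$.

Lemma 2.5 now gives $v_\varepsilon\in K$ with
$$g(v_\varepsilon,p)\le\varepsilon,\qquad\alpha'\|v_\varepsilon-u_0\|^2\le\langle q,v_\varepsilon-u_0\rangle.$$
By Lemma 3.2(iv), there are $u_\varepsilon\in\operatorname{Sol}_\Phi(p)$ with $\|u_\varepsilon-v_\varepsilon\|\to0$ as $\varepsilon\to0$. If $u_0\in\operatorname{Sol}_\Phi(p)$, take $u=u_0$. Otherwise $\|u_\varepsilon-u_0\|$ stays away from zero, because $\operatorname{Sol}_\Phi(p)$ is closed. Since $\alpha<\alpha'$ and $K$ is bounded, $u_\varepsilon$ satisfies (3.5) for small $\varepsilon$.

*Step 2: the general case.* The set $\Sigma=\{(u,t)\in K\times[0,1]:u\in\operatorname{Sol}_\Phi(p_t)\}$ is closed and contains $(u_0,0)$. Let $(u,t)\in\Sigma$ with $t<1$. Choose $r>0$ such that $\Phi$ is uniformly admissible on the weakly compact set $K_0=K\cap B(u,r)$. Then choose $0<\tau\le1-t$ with $\tau\|q\|<\alpha r$.

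Step 1 gives a solution $u'$ on $K_0$ for $p_{t+\tau}$, with $(u'-u,\tau)\in Q_\alpha$. In particular $\|u'-u\|<r$. By convexity of $\Phi(u',\cdot)$, the point $u'$ is a solution on all of $K$. Lemma 2.5 gives (3.5).

*Step 3: existence.* Take any $u_0\in K$. The convex Lipschitz function $\Phi(u_0,\cdot)$ extends to a convex Lipschitz function on $E$, which has a subgradient $p_0$ at $u_0$. Then $u_0\in\operatorname{Sol}_\Phi(p_0)$, and Step 2 applies. □

**Theorem 3.4.** *Let $K$ be boundedly weakly compact, let Assumption 2.6 hold, and let $S$ be one-sidedly $\eta$-monotone with constant $\beta>0$. Then (2.1) has a solution for every $p\in E^*$. For $u_0\in\operatorname{Sol}(p_0)$ and $0<\alpha<\beta$, a solution can be chosen to satisfy (3.5). In particular,*
$$H(\operatorname{Sol}(p),\operatorname{Sol}(p_0))\le\|p-p_0\|/\beta.$$

*Proof.* By Theorem 3.3, it suffices to construct a $\beta$-admissible $\Phi$ with $\operatorname{Sol}_\Phi=\operatorname{Sol}$. The construction also works for $\beta=0$. Define
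$$
\begin{aligned}
F(u,v)&=\sigma(u,\eta(v,u))+\varphi(u,v)-\varphi(u,u),\\
G(v,u)&=\sigma(v,\eta(v,u))+\varphi(v,v)-\varphi(v,u).
\end{aligned}
$$
One-sided monotonicity and skew-symmetry give
$$
G(v,u)\ge F(u,v)+\beta\|v-u\|^2. \tag{3.6}
$$

The function $F(u,\cdot)$ is convex and vanishes at $u$. Near any point of the diagonal, $F$ is Lipschitz in its second variable, uniformly in the first. For the term $\sigma$, this follows from local boundedness and Assumption 2.6(b). For $\varphi$, it follows from local boundedness and convexity. Hence
$$
D(u,z)=\lim_{t\downarrow0}\frac{F(u,[u,z]_t)}t=\inf_{0<t\le1}\frac{F(u,[u,z]_t)}t
$$
is finite and satisfies (B1), and $D\le F$.

Let $v=[u,z]_\theta$ with $0<\theta<1$, and choose $w\in S(v)$ attaining $\sigma(v,\eta(v,u))$. The convex function
$$k(s)=\langle w,\eta(s,v)\rangle+\varphi(v,s)-\varphi(v,v)$$
satisfies $k(v)=0$, $k(u)=-G(v,u)$ and $k\le F(v,\cdot)$. Comparing its slopes on the two sides of $v$ gives
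$$
D(v,z)\ge\frac{1-\theta}\theta\,G(v,u). \tag{3.7}
$$
Since $F(u,v)\ge\theta D(u,z)$, inequalities (3.6) and (3.7) show that $D$ satisfies (B3). Now put
$$
\Phi(u,z)=\inf_{r>0}\ \sup_{s\in K\cap B(u,r)}D(s,z). \tag{3.8}
$$
This upper semicontinuous envelope satisfies (B2) and inherits (B1). It also inherits (B3), since $s\to u$ implies $[s,z]_\theta\to[u,z]_\theta$.

If $u\in\operatorname{Sol}(p)$, then $\Phi(u,z)\ge D(u,z)\ge\langle p,z-u\rangle$ for all $z\in K$.

Conversely, let $u\in\operatorname{Sol}_\Phi(p)$. We have $D(s,v)\le F(s,v)\le G(v,s)$, and $G(v,\cdot)$ is continuous. Therefore
$$G(v,u)\ge\Phi(u,v)\ge\langle p,v-u\rangle\qquad\forall v\in K.$$
By (3.7), $F([u,z]_\theta,z)\ge(1-\theta)\langle p,z-u\rangle$. Let $\theta\downarrow0$. Hemicontinuity, local boundedness and the continuity of $\eta$ and $\varphi$ give $F(u,z)\ge\langle p,z-u\rangle$ for all $z\in K$. Finally, Lemma 2.4(c) provides one $w=N(x,y)\in S(u)$ for which (2.1) holds for all $v\in K$. □

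**Corollary 3.5.** *Let $E$ be reflexive, and let $S:E\to2^{E^*}$ be hemicontinuous and one-sidedly strongly monotone, with nonempty closed bounded convex values. Then $S(E)=E^*$.*

*Proof.* Only local boundedness remains to be checked, and the usual argument for monotone operators applies. Let $u_n\to u$ and $w_n\in S(u_n)$. For $e\in E$ and $v=u+e$,
$$\langle w_n,e\rangle\le\sigma(v,v-u_n)+\|w_n\|\|u_n-u\|.$$
By the uniform boundedness principle, $\|w_n\|\le C(1+\|w_n\|\|u_n-u\|)$ for some $C$. Hence $(w_n)$ is bounded. □

We also obtain a fixed point theorem of Nadler type with no Lipschitz condition.

**Corollary 3.6.** *Let $E$ be a Hilbert space, and let $P:K\to2^K$ be locally bounded and hemicontinuous, with nonempty closed convex values. Let $k<1$. Suppose that for all $u,v\in K$ and $a\in P(u)$ there is $a'\in P(v)$ with $\langle a'-a,v-u\rangle\le k\|v-u\|^2$. Then $P$ has a fixed point.*

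*Proof.* Theorem 3.4, applied to $S=I-P$, gives $u\in K$ and $a\in P(u)$ with $\langle u-a,v-u\rangle\ge0$ for all $v\in K$. Take $v=a$. □

Unlike ordinary strong monotonicity, the one-sided condition places no restriction on the space.

**Proposition 3.7.** *On every Banach space $E$ there is an $H$-Lipschitz mapping $R:E\to2^{E^*}$, with nonempty convex weak\* compact values and $R(0)=\{0\}$, that is one-sidedly monotone with constant $1/2$.*

*Proof.* Let $R(u)$ have support function $h=h_1+18432\,h_2$, where
$$
\begin{aligned}
h_1(u,e)&=\max\{\langle w,e\rangle:\|w\|\le2\|u\|,\ \langle w,u\rangle=\|u\|^2\},\\
h_2(u,e)&=\max_{\|f_1\|,\|f_2\|\le1}\big\{f_1(u)f_1(e)+f_2(u)f_2(e)+96\big(f_1(u)f_2(e)-f_2(u)f_1(e)\big)\big\}.
\end{aligned}
$$
Both functions are sublinear in $e$ and positively homogeneous in $u$. Fix $\|e\|=1$. Then $h_2$ is $194$-Lipschitz in $u$.

For $h_1$, let $u,v$ be unit vectors at distance $\varepsilon$, let $w$ be feasible at $u$, and take $f$ with $\|f\|=f(v)=1$. The functional
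$$w'=\frac{w+(1-\langle w,v\rangle+2\varepsilon)f}{1+2\varepsilon}$$
is feasible at $v$, and $\|w'-w\|\le8\varepsilon$. By homogeneity, $h_1$ is $18$-Lipschitz in $u$ on $E$.

Now let $u\ne0$, and write $e=su+a$, where $\|a\|=d:=\operatorname{dist}(e,\mathbb Ru)\le1$. Then $1-d\le|s|\|u\|\le2$. For small $t>0$,
$$
\frac{h_1(u+te,e)-h_1(u,e)}t\ge sh_1(u,e)-18d\ge s^2\|u\|^2-2|s|\|u\|d-18d\ge1-24d .
$$

Let $(f_1,f_2)$ attain $h_2(u,e)$, and put $m=(f_1(e)^2+f_2(e)^2)^{1/2}$. Keeping this pair fixed gives
$$h_2(u+te,e)\ge h_2(u,e)+tm^2.$$
The Cauchy–Schwarz inequality gives $h_2(u,e)\le192\|u\|m$. Testing with a pair for which $f_1(u)=\|u\|$, $f_2(u)=0$ and $f_2(e)=d$ gives $h_2(u,e)\ge(96d-1)\|u\|$. If $d\ge1/48$, it follows that $m\ge d/4$, and so $18432\,m^2\ge24d$. If $d<1/48$, then $1-24d>1/2$.

Thus the Lipschitz function $t\mapsto h(u+te,e)$ has lower right derivative at least $1/2$ wherever $u+te\ne0$. Integration and Remark 2.2 finish the proof. □

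**Remark 3.8.** (i) Corollary 3.5 cannot be obtained by applying the classical theorem to a strongly monotone selection. On $\ell_r$ with $2<r<\infty$, the mapping $R$ has no such selection. Indeed, any selection $B$ is bounded on the unit ball. If it were strongly monotone with constant $\beta_0$, flipping one sign at a time would show that the average of $\langle B(u),u\rangle$ over $u=n^{-1/r}(\pm1,\dots,\pm1,0,\dots)$, with $n$ signs, is at least $\beta_0n^{1-2/r}$. This tends to infinity.

(ii) Convexity of the values cannot be dropped. On $\mathbb R$, take $S(u)=\{u+\operatorname{sgn}u\}$ for $u\ne0$ and $S(0)=\{-1,1\}$.

**Corollary 3.9.** *Let $K$ be weakly compact, let Assumption 2.6 hold, and let $S$ be one-sidedly $\eta$-monotone with constant $0$. Then $\operatorname{Sol}(p)\neq\emptyset$ for a norm dense set of $p\in E^*$.*

*Proof.* Take $\Phi$ from (3.8) and $h$ from Proposition 3.7. For $\varepsilon>0$, the bifunction $\Phi(u,z)+\varepsilon h(u,z-u)$ is $(\varepsilon/2)$-admissible. Given $p$, Theorem 3.3 and Lemma 2.4(c) yield $u\in K$ and $w\in R(u)$ with $u\in\operatorname{Sol}(p-\varepsilon w)$. Since $R$ is bounded on $K$, the result follows. □

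We do not decide whether this dense set is always all of $E^*$.

The next theorem shows that the hypothesis on $K$ in Theorem 3.4 is necessary, even for Lipschitz data.

**Theorem 3.10.** *Let $\mathcal S$ be the class of $H$-Lipschitz, one-sidedly strongly monotone mappings $S:E\to2^{E^*}$ with nonempty convex weak\* compact values.*

(i) *Problem (2.1), with $\eta(v,u)=v-u$, $\varphi=0$ and $p=0$, is solvable on $K$ for every $S\in\mathcal S$ if and only if $K$ is boundedly weakly compact.*

(ii) *Every $S\in\mathcal S$ is surjective if and only if $E$ is reflexive.*

*Proof.* Sufficiency follows from Theorem 3.4. Suppose that $K$ is not boundedly weakly compact. We construct $S\in\mathcal S$ and $\vartheta>0$ such that
$$
\forall u\in E\quad\exists z\in K:\qquad\sigma(u,z-u)\le-\vartheta/4. \tag{3.9}
$$
This proves necessity in (i). With $K=E$, it also proves necessity in (ii).

Apply Lemma 2.4(d) to an intersection of $K$ with a ball that is not weakly compact, and put $p_i=-f_i-f_{i+1}$. Then $\langle p_i,u_j\rangle$ equals $0$, $-\vartheta$ or $-2\vartheta$ according as $j<i$, $j=i$ or $j>i$. Hence $\langle p_i-p_j,u_i-u_j\rangle=0$. By Lemma 2.4(e), there is a monotone map $B_1:E\to E^*$ with $\|B_1(v)\|\le2$ and $B_1(u_i)=p_i$.

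Let $C=\operatorname{conv}\{u_j\}$, and let $B_2$ be a selection of the subdifferential of $\operatorname{dist}(\cdot,C)$. Then $B_0=B_1+3B_2$ is monotone and bounded in norm by $5$. With $\rho=\vartheta/24$, define
$$
h_3(u,e)=\frac1\rho\int_0^\rho\ \sup_{\|a\|\le r}\langle B_0(u+a),e\rangle\,dr .
$$
This function is sublinear in $e$, and $t\mapsto h_3(u+te,e)$ is nondecreasing. The inclusion $B(v,r)\subset B(u,r+\|v-u\|)$ shows that it is $(10\|e\|/\rho)$-Lipschitz in $u$. Thus, for every $\varepsilon>0$, the function $\sigma=h_3+\varepsilon h$ defines a mapping in $\mathcal S$.

Given $u\in E$, put $d=\operatorname{dist}(u,C)$ and choose $s\in C$ with $\|u-s\|\le d+\rho$. Take $i$ larger than every index used in a convex representation of $s$. Then $\langle p_i,u_i-s\rangle=-\vartheta$. For $\|v-u\|\le\rho$,
$$
\begin{aligned}
\langle B_0(v),u_i-u\rangle&\le\langle p_i,u_i-v\rangle-3\operatorname{dist}(v,C)+5\rho\\
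&\le-\vartheta+2(d+2\rho)-3(d-\rho)+5\rho=-\vartheta/2-d .
\end{aligned}
$$
Hence $h_3(u,u_i-u)\le-\vartheta/2-d$. Since $C$ is bounded,
$$h(u,u_i-u)\le h(u_i,u_i-u)\le C_1(1+d),$$
with $C_1$ independent of $u$ and $i$. If $\varepsilon C_1\le\min\{1,\vartheta/4\}$, then (3.9) holds with $z=u_i$. □

## 4. Convergence Analysis

### 4.1. Auxiliary Problem and Algorithm

In this section we assume the hypotheses of Theorem 3.4. We also assume that $K$ is weakly compact, that $S$ is bounded on $K$, and that $\varphi(u,\cdot)$ is Lipschitz on $K$ uniformly in $u\in K$. The bifunction (3.8) is then uniformly admissible.

Fix $p$, take $\Gamma$ from (3.1), and set $\mu=\gamma$ in (3.3). For $u\in K$, the *auxiliary problem* is
$$
\text{minimize}\quad\Gamma(u,z)-\langle p,z-u\rangle+\gamma|z-u|^2\quad\text{over }z\in K. \tag{4.1}
$$
By Lemma 3.2, it has a unique solution $z(u)$. We write its value as $-g(u)$.

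**Algorithm 4.1.** Choose $u_0\in K$. Given $u_n$, stop if $g(u_n)=0$. Otherwise let $\theta_n$ be the largest $\theta\in\{1,\tfrac12,\tfrac14,\dots\}$ such that
$$
g([u_n,z(u_n)]_\theta)\le(1-\theta/2)\,g(u_n), \tag{4.2}
$$
and put $u_{n+1}=[u_n,z(u_n)]_{\theta_n}$.

Lemma 3.2(iii), with $q=0$, shows that $\theta_n$ exists.

### 4.2. Convergence Theorem

**Theorem 4.2.** *Under the assumptions of Section 4.1, Algorithm 4.1 either stops at a point of $\operatorname{Sol}(p)$ or converges in norm to some $\bar u\in\operatorname{Sol}(p)$. In the latter case,*
$$
|u_n-\bar u|\le\sum_{k\ge n}|u_{k+1}-u_k|\le4\sqrt{g(u_n)/\gamma}. \tag{4.3}
$$

*Proof.* If the algorithm stops, apply Lemma 3.2(ii). Otherwise (4.2) and the same lemma give
$$
\sqrt{g(u_n)}-\sqrt{g(u_{n+1})}\ge\frac{\theta_n}4\sqrt{g(u_n)}\ge\frac{\sqrt\gamma}4\,|u_{n+1}-u_n|. \tag{4.4}
$$
Summing shows that $(u_n)$ converges to some $\bar u\in K$ and that (4.3) holds.

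Suppose $g(\bar u)>0$. Then (4.4) forces $\theta_n\to0$, so for large $n$ the step $2\theta_n$ was rejected:
$$
\frac{g([u_n,z(u_n)]_{2\theta_n})-g(u_n)}{2\theta_n}>-\frac{g(u_n)}2 .
$$
The right side tends to $-g(\bar u)/2$. By Lemma 3.2(iii), the upper limit of the left side is at most $-g(\bar u)$. This contradiction gives $g(\bar u)=0$, and hence $\bar u\in\operatorname{Sol}(p)$. □

**Remark 4.3.** In general, evaluating $\Gamma$ requires the supremum in (3.1), and no complexity bound is claimed. Suppose, however, that $\eta(v,u)=v-u$, $\varphi=0$ and $S$ is $H$-Lipschitz. Then $\Phi(u,z)=\sigma(u,z-u)$ is already Lipschitz in $u$, so $\Gamma=\Phi$ for large $\Lambda$. In that case (4.1) is a convex problem involving only the cut sets at the current point.
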